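\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Exact breakdown of the restricted eigenvalue property\\ for corrupted Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The analysis of $\ell_1$ methods in the presence of outliers rests on an augmented restricted eigenvalue (RE) condition. For an $n\times p$ standard Gaussian design shifted by a deterministic matrix of spectral norm $K\sqrt n$, Thompson and Dalalyan proved this condition for $K<0.24$. We ask how large $K$ can really be. In the sparse regime with $p\gg n$, we compute the worst-case RE constant over all shifts of given norm and rank. The formula is asymptotically exact for every $K$, and holds for vector and matrix parameters. With $s$ nonzero coefficients, $o$ outliers and equal penalties, the condition breaks down sharply at an explicit level of order $\min\{(n/s)^{1/2},(n/o)^{1/4}\}$. If the rank is at most a fixed proper fraction of $n$, the level is of order $\{n/(o\log(p/n))\}^{1/2}$. We also give finite-sample bounds for general covariance matrices. The exact constants come from a sharp bound on the mean squared distance between a Gaussian vector and a section of a cube.
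\end{abstract}

\section{Introduction}

A sparse vector can be estimated by convex programming from far fewer observations than it has coordinates, provided that the design does not nearly annihilate any approximately sparse vector. The usual form of this requirement is the \emph{restricted eigenvalue} (RE) condition \cite{BRT}. Gaussian designs satisfy it with high probability \cite{RWY}.

When some observations are outliers, one can estimate a sparse vector of corruptions together with the parameter \cite{NT,FM,BD}. The design must then satisfy an \emph{augmented} RE condition, on a cone that couples the two unknowns. Thompson and Dalalyan \cite{TD} studied this condition when the design itself is corrupted:
\[
X=Y+E\in\re^{n\times p},
\]
where $Y$ is Gaussian and $E$ is deterministic. If the entries of $Y$ are standard and $K=\|E\|/\sqrt n$, their lower bound on the RE constant is essentially $0.24-K$.

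The term $-K$ comes from the triangle inequality, which allows $E$ to cancel $Y$. A deterministic matrix has no obvious way of doing so. Indeed, the least singular value of a shifted Gaussian matrix obeys a lower bound that does not depend on the shift \cite{SST}. This suggests the following question.
\begin{quote}
\emph{What is the smallest deterministic corruption that destroys the augmented RE property of a Gaussian design, and what is the RE constant below that level?}
\end{quote}

The purpose of this paper is to answer both parts with exact constants. Let $s$ be the sparsity and $o$ the number of outliers, and suppose for the moment that both unknowns carry the same penalty. Our findings are as follows. (1) The worst-case constant does not vanish at any fixed $K$; it decays like $1/K$. (2) It becomes zero at a sharp threshold of order $\min\{(n/s)^{1/2},(n/o)^{1/4}\}$. The fourth root is specific to the augmented cone: for the standard RE condition the threshold is of order $(n/s)^{1/2}$. (3) Row-sparsity of $E$, which plays no role in the bound of \cite{TD}, changes the exponent. If $E$ has few nonzero rows, or just low rank, the threshold is of order $\{n/(o\log(p/n))\}^{1/2}$. Section~\ref{s:cons} compares these results with earlier work.

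\section{Notations and definitions}

For a vector $b$ and a set $S$, the vector $b_S$ agrees with $b$ on $S$ and is zero elsewhere. The vectors $e_i$ form the canonical basis, and $[k]=\{1,\dots,k\}$. For a matrix $A$, we write $\|A\|$ for the spectral norm, $\|A\|_{2,2}$ for the Frobenius norm, $\|A\|_{1,1}$ for the sum of the absolute entries and $\|A\|_{2,1}$ for the sum of the Euclidean norms of the rows. If $A$ has $n$ rows, $A^{(n)}=A/\sqrt n$. The letter $o$ always denotes the number of outliers, and $Z$ is a standard normal variable.

Let $B\in\re^{p\times q}$ and $\Theta\in\re^{n\times q}$. Given a family $\calJ=(J_1,\dots,J_q)$ of subsets of $[p]$, put $|\calJ|=\sum_j|J_j|$. The matrix $B_\calJ$ keeps the entries $(i,j)$ with $i\in J_j$, and $B_{\calJ^c}=B-B_\calJ$. For $O\subset[n]$, the matrix $\Theta_O$ keeps the rows in $O$.

\begin{definition}[RE constants, following \cite{TD}]
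Fix $c,\gamma>0$ and integers $s\ge1$, $1\le o\le n$. The pair $(B,\Theta)$ belongs to the \emph{augmented cone} if, for some $\calJ$ and $O$ with $|\calJ|\le s$ and $|O|=o$,
\begin{equation}\label{e:cone}
\gamma\|B_{\calJ^c}\|_{1,1}+\|\Theta_{O^c}\|_{2,1}\le c\big(\gamma\|B_\calJ\|_{1,1}+\|\Theta_O\|_{2,1}\big).
\end{equation}
The vector constant ($q=1$) and the matrix constant ($q=p$) of $X$ are
\[
\kappa_{\rm vec}(X)=\min\frac{\|X^{(n)}b-\theta\|_2}{(\|b\|_2^2+\|\theta\|_2^2)^{1/2}},
\qquad
\kappa_{\rm mat}(X)=\min\frac{\|X^{(n)}B-\Theta\|_{2,2}}{\|B\|_{2,2}\vee\|\Theta\|_{2,2}},
\]
where the minima run over the nonzero elements of the cone. The standard constant $\kappa_{\rm std}(X)$ is the first minimum restricted to $\theta=0$.
\end{definition}

For $\lambda\ge0$, we set
\[
D(\lambda)=\esp(|Z|-\lambda)_+^2,\qquad T(\lambda)=\esp(|Z|-\lambda)_+=-\tfrac12D'(\lambda).
\]
The main formula involves the function
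\[
\Psi(\rho,\tau)=\Big(\sup_{\lambda\ge0}\big\{1-\rho D(\lambda)-2\lambda\tau\big\}\Big)^{1/2},\qquad\rho\in[0,1],\ \tau\in[0,\infty],
\]
with the convention $0\cdot\infty=0$. The expression in braces is concave in $\lambda$. Differentiating it gives
\begin{equation}\label{e:Psi}
\Psi\big(\rho,\rho T(\lambda)\big)^2=1-\rho+\rho\,\esp[Z^2\wedge\lambda^2],\qquad\lambda\in[0,\infty].
\end{equation}
Thus $\Psi(\rho,\cdot)$ decreases from $1$ to $\sqrt{1-\rho}$ on $[0,\rho\sqrt{2/\pi}]$ and is constant afterwards. Since $\Psi^2$ is also $1$-Lipschitz in $\rho$, the function $\Psi$ is jointly continuous.

Finally, for a matrix $W$ with $N$ rows and $g\sim\mathcal N(0,I_N)$, we define
\[
\calP(W,\lambda)=\{u\in\re^N:\|W^\top u\|_\infty\le\lambda\},\qquad
\Delta_W(\lambda)=\esp\dist^2\big(g,\calP(W,\lambda)\big).
\]

Section~\ref{s:ex} describes two examples. The main results are in Section~\ref{s:main} and their consequences in Section~\ref{s:cons}. Section~\ref{s:gen} gives the finite-sample version, and Section~\ref{s:out} explains the ideas of the proofs. The complete proofs follow the references.

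\section{Motivating examples}\label{s:ex}

\begin{example}[Recovery with corrupted labels]\label{ex:1}
We observe $X$ and $y=X^{(n)}b^*-\theta^*$, where $b^*$ is $s$-sparse and $\theta^*$ is $o$-sparse. The noiseless form of the robust Lasso of \cite{NT} is
\begin{equation}\label{e:BP}
\min\big\{\gamma\|b\|_1+\|\theta\|_1:\ X^{(n)}b-\theta=y\big\}.
\end{equation}
By the null space characterization \cite[Theorem 4.4]{FR}, this program has $(b^*,\theta^*)$ as its unique solution for all such pairs if and only if $\kappa_{\rm vec}(X)>0$ with $c=1$. The level at which the constant vanishes is therefore the level at which the method fails.
\end{example}

\begin{example}[Shifted observations]\label{ex:2}
In the model of \cite{BD} for robust precision matrix estimation, $o$ rows of a Gaussian sample are shifted by unknown vectors. The analysis of the estimator assumes a lower bound on $\kappa_{\rm mat}(X)$. Here $E$ has rank at most $o$. If all the shifts equal one vector $\delta$, then $E$ has rank one and $\|E^{(n)}\|=\|\delta\|_2\sqrt{o/n}$.
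\end{example}

\section{Main results}\label{s:main}

\begin{assump}[Contamination model]\label{a:1}
We have $X=Y+E$, where the rows of $Y$ are i.i.d.\ $\mathcal N_p(0,\Sigma)$. For some $K>0$ and $m\in[n]$, the matrix $E$ is a deterministic element of
\[
\calE(K,m)=\big\{E\in\re^{n\times p}:\ \|E^{(n)}\|\le K,\ \operatorname{rank}E\le m\big\}.
\]
\end{assump}

A random $E$ independent of $Y$ is covered by conditioning. The independent Gaussian contamination allowed in \cite{TD} can be absorbed into $\Sigma$. The exact results concern the following regime, in which $K$ and $m$ are unrestricted.

\begin{assump}[Sparse isotropic regime]\label{a:2}
We have $\Sigma=I_p$, the number $c>0$ is fixed, and $p,s,o,m,\gamma,K$ may depend on $n$. With $\mu=\sqrt{2\log(p/n)}$, as $n\to\infty$,
\[
\frac pn\to\infty,\qquad\frac{(s+o)\log^2p}{n}\to0,\qquad\liminf\gamma>0,\qquad\frac\gamma\mu\to0.
\]
\end{assump}

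Both $\gamma=1$, as in \cite{BD}, and $\gamma\asymp\sqrt{\log p/\log n}$, as in \cite{NT,TD}, satisfy the last two conditions. Define
\begin{equation}\label{e:Lambda}
\ell=\frac{c}{\sqrt n}\Big(\sqrt s+\frac{K\sqrt o}{\gamma}\Big),\qquad
\Lambda=\Psi\Big(\frac mn,K\ell\Big)-\mu\ell,
\end{equation}
and
\[
\phi_{\rm vec}(K)=\frac{2}{K+\sqrt{K^2+4}},\qquad\phi_{\rm mat}(K)=\frac1{\sqrt{1+K^2}}.
\]
From now on, $(\kappa,\phi)$ stands for either $(\kappa_{\rm vec},\phi_{\rm vec})$ or $(\kappa_{\rm mat},\phi_{\rm mat})$. The worst corruption will be
\begin{equation}\label{e:star}
E^\star=K\sqrt n\Big(\bar\theta\,\bar b^\top+\sum_{o<i\le m}e_ie_{s+i}^\top\Big),\qquad
\bar b=\frac1{\sqrt s}\sum_{j\le s}e_j,\quad\bar\theta=\frac1{\sqrt o}\sum_{i\le o}e_i .
\end{equation}
Its rank-one terms occupy disjoint rows and disjoint columns, and there are at most $m$ of them. Hence $E^\star\in\calE(K,m)$.

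\begin{thm}[The worst-case RE constant]\label{t:1}
Under Assumptions~\ref{a:1} and~\ref{a:2}, the worst-case RE constant is $\phi(K)\Lambda_+$ in the following sense.
\begin{itemize}
\item[(a)] For every $\eta>0$,
$\displaystyle\inf_{E\in\calE(K,m)}\prob\big\{\kappa(Y+E)\ge\phi(K)(\Lambda-\eta)\big\}\to1$.
\item[(b)] $\kappa(Y+E^\star)/\phi(K)-\Lambda_+\to0$ in probability.
\end{itemize}
\end{thm}

Each part of the formula can be read off $E^\star$. Its first term maps the sparse vector $\bar b$ to the sparse vector $K\bar\theta$, which $\theta$ can absorb. This produces the factor $\phi(K)$ and leaves the residual $Y^{(n)}\bar b$, of norm close to one. The large vector $\theta$ also enlarges the right side of \eqref{e:cone}, so that $b$ may carry an $\ell_1$-mass $\ell\sqrt n$ outside $[s]$. This mass can cancel part of the residual. Spent on the corrupted columns, it reduces the norm to $\Psi(m/n,K\ell)$. Spent on the clean columns, it reduces the norm by $\mu\ell$. Part (a) says that no corruption of the same norm and rank does more harm.

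For bounded $K$ we have $\Lambda\to1$. At $K=1$, for example, the worst-case vector constant tends to $(\sqrt5-1)/2$. For large $K$ the constant is eventually equal to zero, and the next theorem locates the transition.

\begin{thm}[The breakdown level]\label{t:2}
Grant Assumptions~\ref{a:1} and~\ref{a:2}, and suppose that one of the following holds.
\begin{itemize}
\item[(i)] $m=n$, and $K_*$ is the positive root of
\[
cK_*\Big(\sqrt s+\frac{K_*\sqrt o}{\gamma}\Big)=\sqrt{\frac{2n}{\pi}}.
\]
\item[(ii)] $\limsup m/n<1$, and
\[
K_*=\frac\gamma c\sqrt{\frac{n-m}{2o\log(p/n)}}.
\]
\end{itemize}
Fix $\eta\in(0,1)$. If $K\le(1-\eta)K_*$, there is a constant $a>0$ such that
\[
\inf_{E\in\calE(K,m)}\prob\{\kappa(Y+E)\ge a\,\phi(K)\}\to1.
\]
If $K\ge(1+\eta)K_*$, then $\prob\{\kappa(Y+E^\star)=0\}\to1$.
\end{thm}

The same proof settles the standard RE condition, which shows what is due to the augmentation.

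\begin{prop}[The standard cone]\label{p:std}
Under Assumptions~\ref{a:1} and~\ref{a:2}, Theorem~\ref{t:1} holds for $\kappa_{\rm std}$ with $\phi=1$, $\Lambda=\Psi(m/n,cK\sqrt{s/n})$ and $E^\star=K\sqrt n\sum_{i\le m}e_ie_{s+i}^\top$. For $m=n$, Theorem~\ref{t:2} holds with these choices and $K_*=c^{-1}\sqrt{2n/(\pi s)}$.
\end{prop}

\section{Consequences in robust estimation}\label{s:cons}

\subsection{Exact recovery in Example~\ref{ex:1}}

Take $c=1$ in Theorem~\ref{t:2}. Below $K_*$, for any $E\in\calE(K,m)$, program \eqref{e:BP} recovers all sparse pairs with probability tending to one. Above $K_*$ and for $E=E^\star$, it fails for some pair. For $s=o=\gamma=1$ and $m=n$, the threshold is asymptotic to $(2n/\pi)^{1/4}$. By Proposition~\ref{p:std}, the threshold for ordinary basis pursuit with clean labels is $(2n/\pi)^{1/2}$. One corrupted label thus reduces the tolerable corruption of the design to its square root.

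We make three comparisons with earlier work. First, the range $K<0.24$ of \cite{TD} is replaced by $K<K_*$, where $K_*\to\infty$. This uses the independence of $E$ and $Y$ in an essential way. The data-dependent matrix $E=-Ye_1e_1^\top$ erases a column although $\|E^{(n)}\|\to1$. The argument of \cite{TD} also applies to data-dependent corruptions, so it cannot reach beyond $K=1$.

Second, the guarantees of \cite{NT,FM,CL} concern centered designs. Dalalyan and Thompson \cite{DT} raise the leading constant $0.24$ to $3/4$ when $E=0$. In their Section~5 they also sketch a treatment of $o$ adversarial rows with entries of order $\sqrt{\log(np)}$, under the condition $(so+o^2)\log(np)\lesssim n$. These works do not determine a breakdown level for the design.

Third, the closest result for the standard cone appears to be that of Aigner-Horev, Hefetz and Trushkin \cite{AHT}. They prove the robust null space property of $Y+E$ when $n\gtrsim s\log(ep/s)+F^2$. Here $F$ is the smaller of $\sqrt{s\log p}\,\max|E_{ij}|$ and the largest Frobenius norm of $s$ columns of $E$. Over $\calE(K,n)$, the quantity $F$ can be as large as $K\sqrt{ns}$. Their condition therefore covers this class only for $K\lesssim s^{-1/2}$, whereas the true range is $K\lesssim(n/s)^{1/2}$. Their theorem uses other norms and allows heavy tails, so it is not a special case of ours.

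\subsection{Augmented RE for Example~\ref{ex:2}}

For $m=1$, the matrix $E^\star$ shifts $o$ rows by a common vector. Theorem~\ref{t:2}(ii) therefore gives the critical size of a common shift in the worst direction:
\[
\|\delta\|_2\sim\frac{\gamma\,n}{c\,o\sqrt{2\log(p/n)}}.
\]
The condition in \cite{TD} reads $\|\delta\|_2<0.24\sqrt{n/o}$.

For general $\Sigma$ and arbitrary shifts of $o$ rows, Corollary~\ref{c:1} below applies with the values $\gamma=1$ and $c=2$ used in \cite{BD}. It allows $K$ up to a constant multiple of $\{\sigma_{\min}(\Sigma)\,n/(o\log2p)\}^{1/2}$. This verifies only the RE hypothesis. A risk bound in a noisy model also requires conditions on the tuning parameters, and these may depend on $E$.

\section{General version of the lower bound}\label{s:gen}

Theorem~\ref{t:1}(a) follows from a finite-sample inequality valid for every $\Sigma$, singular or not. It has four free parameters $\lambda\ge0$ and $\alpha,\beta,\nu>0$. Put $H=s\log(ep)+o\log(en/o)$ and
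\[
d=\Big(\frac mnD(\lambda)+\frac2{\beta^2}+\frac{s+o}n\Big)^{1/2}+\sqrt{\frac{2(H+\alpha)}n},\qquad
\varepsilon=\frac{\Delta_{\Sigma^{1/2}}(\nu)^{1/2}+2\sqrt\alpha}{\sqrt n}.
\]
To a pair $(B,\Theta)$ we associate
\[
R=\|X^{(n)}B-\Theta\|_{2,2},\qquad t=\|\Sigma^{1/2}B\|_{2,2},\qquad\zeta=\|E^{(n)}B-\Theta\|_{2,2}.
\]

\begin{thm}\label{t:3}
Grant Assumption~\ref{a:1}. With probability at least $1-6e^{-\alpha}$, for every $q\ge1$, every $(B,\Theta)\in\re^{p\times q}\times\re^{n\times q}$ and all $\calJ$, $O$ with $|\calJ|\le s$, $|O|=o$,
\begin{equation}\label{e:gen}
\Big(R+\frac{\nu\|B\|_{1,1}}{\sqrt n}+\varepsilon t\Big)^2\ge(1-\varepsilon)t^2+\zeta^2-2dt\zeta
-\frac{2t}{\sqrt n}\big(\lambda K\|B_{\calJ^c}\|_{1,1}+\beta\|\Theta_{O^c}\|_{2,1}\big).
\end{equation}
\end{thm}

Note that $K$ no longer affects the leading term. It only multiplies an $\ell_1$ remainder, and no logarithm accompanies it.

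To use \eqref{e:gen} on the cone, put $\omega=c\gamma^{-1}\sqrt{o/n}$, so that $\ell=c\sqrt{s/n}+K\omega$. Since $\|\Theta\|_{2,2}\le K\|B\|_{2,2}+\zeta$, the Cauchy--Schwarz inequality turns \eqref{e:cone} into
\begin{equation}\label{e:budget}
\|B_{\calJ^c}\|_{1,1}+\gamma^{-1}\|\Theta_{O^c}\|_{2,1}\le\sqrt n\big(\ell\|B\|_{2,2}+\omega\zeta\big),
\qquad\|B_\calJ\|_{1,1}\le\sqrt s\,\|B\|_{2,2}.
\end{equation}

\begin{cor}[General covariance]\label{c:1}
Grant Assumption~\ref{a:1} with $\max_j\Sigma_{jj}\le1$ and smallest eigenvalue $\sigma^2=\sigma_{\min}(\Sigma)>0$. Let $\bar\ell=(\ell+\omega+\sqrt{s/n})/\sigma$. There is an absolute constant $c_0>0$ such that, if
\[
H\le c_0n\qquad\text{and}\qquad\big(K\mathbf 1_{\{m>n/8\}}+\gamma+\sqrt{\log2p}\big)\,\bar\ell\le c_0,
\]
then $\kappa_{\rm vec}(X)\wedge\kappa_{\rm mat}(X)\ge\sigma/(2K+4)$ with probability at least $1-6e^{-c_0n}$.
\end{cor}

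\begin{proof}
Take $\alpha=c_0n$, $\beta=10$ and $\nu=\sqrt{2\log2p}$. Take $\lambda=2$ if $m>n/8$ and $\lambda=0$ otherwise, so that $(m/n)D(\lambda)\le1/8$. For small $c_0$ we get $d\le1/2$. By a union bound, $\calP(\Sigma^{1/2},\nu)$ has Gaussian measure at least $1/2$. The Gaussian isoperimetric inequality then gives $\Delta_{\Sigma^{1/2}}(\nu)\le\esp Z_+^2\le1$. As $c_0n\ge H\ge1$, we obtain $\varepsilon\le3\sqrt{c_0}$.

Let $r=(t^2+\zeta^2)^{1/2}$. Since $\|B\|_{2,2}\le t/\sigma$ and $\sigma\le1$, relations \eqref{e:gen} and \eqref{e:budget} give, on the cone,
\[
(R+\nu\bar\ell r+\varepsilon r)^2\ge\big\{\tfrac12-\varepsilon-2(\lambda K+10\gamma)\bar\ell\big\}r^2.
\]
Hence $R\ge r/2$ if $c_0$ is small. Finally, $\|B\|_{2,2}+\|\Theta\|_{2,2}\le(K+2)r/\sigma$.
\end{proof}

\section{Outline of the proofs}\label{s:out}

As in \cite{RWY,TD}, we use a Gaussian comparison inequality, but we keep $E$ inside the compared processes. Gordon's theorem allows such a deterministic term \cite{Gordon,TOH}; Hu, Song and Wu \cite{HSW} use it in this way for the least singular value of a shifted square matrix. The comparison reduces the problem to the following one: how well can $E^{(n)}b-\theta$ approximate one independent Gaussian vector under an $\ell_1$ constraint? By duality, this is a question about the distance from that vector to a polyhedron $\calP(W,\lambda)$. Such Gaussian distances are also used in \cite{FM}.

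\subsection{Bound in expectation}

The matrix $W$ contains $E$, so it is arbitrary and has many more columns than rows. A union bound over its columns would lose a factor $\sqrt{\log p}$. The main step is the following inequality, which does not involve the number of columns.

\begin{prop}\label{p:cube}
Let $W$ have $N$ rows and any number of columns, with $\|W\|\le1$. Then
\[
\Delta_W(\lambda)\le N\,D(\lambda)\qquad\text{for all }\lambda\ge0,
\]
with equality for $W=I_N$.
\end{prop}

If $WW^\top=I_N$, then $\calP(W,1)$ is isometric to an $N$-dimensional central section of a cube. Coordinate sections are known to minimize volume \cite{Vaaler} and surface area \cite{Zw}. Proposition~\ref{p:cube} says that they also maximize the mean squared distance to a Gaussian vector.

We prove it by conditioning on the face onto which the Gaussian vector projects. Given the face, the Lagrange multipliers follow a Gaussian law restricted to an orthant. A lower bound on their mean then gives a differential inequality in $\lambda$. The idea of comparing, cone by cone, the image of an orthant under a contraction with the orthant itself appears in Ivanov's work on projections of the cross-polytope \cite{Iv1}. Three devices used in Lemma~\ref{l:orthant} also appear in \cite{Iv2}: a tangent line to the mean of a truncated normal, a boundary identity, and log-concavity of coordinate tails.

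\subsection{Further details}

The $\ell_1$ terms are also kept inside the comparison, so no peeling is needed. The matrix case follows column by column, as in \cite{TD}. For the upper bounds we construct a vector of the cone by the mechanism described after Theorem~\ref{t:1}. The clean columns enter through the inradius of a Gaussian polytope, also known as the $\ell_1$ quotient property \cite{Gluskin,Woj}.

\begin{thebibliography}{99}
\bibitem{AHT} Aigner-Horev, E., Hefetz, D. and Trushkin, M. (2025). Smoothed analysis in compressed sensing. arXiv:2505.05188.
\bibitem{BD} Balmand, S. and Dalalyan, A. S. (2015). Convex programming approach to robust estimation of a multivariate Gaussian model. arXiv:1512.04734.
\bibitem{BRT} Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.}, 37:1705--1732.
\bibitem{BLM} Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.
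\bibitem{CL} Chen, J. and Liu, Y. (2017). Stable recovery of structured signals from corrupted sub-Gaussian measurements. arXiv:1709.05827.
\bibitem{DT} Dalalyan, A. S. and Thompson, P. (2019). Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's $M$-estimator. arXiv:1904.06288.
\bibitem{FR} Foucart, S. and Rauhut, H. (2013). \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser.
\bibitem{FM} Foygel, R. and Mackey, L. (2014). Corrupted sensing: novel guarantees for separating structured signals. \emph{IEEE Trans. Inform. Theory}, 60:1223--1247.
\bibitem{Gluskin} Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR Sb.}, 64:85--96.
\bibitem{Gordon} Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50:265--289.
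\bibitem{HSW} Hu, X., Song, Z. and Wu, X. (2026). Least singular values of Gaussian matrices with deterministic shifts. arXiv:2610.27008.
\bibitem{Iv1} Ivanov, G. (2026). The maximal volume of projections of the cross-polytope. arXiv:2607.12072.
\bibitem{Iv2} Ivanov, G. (2026). Zong's problem on $2d$ half-spaces containing the unit ball. arXiv:2609.38394.
\bibitem{LM} Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28:1302--1338.
\bibitem{NT} Nguyen, N. H. and Tran, T. D. (2013). Robust Lasso with missing and grossly corrupted observations. \emph{IEEE Trans. Inform. Theory}, 59:2036--2058.
\bibitem{Prekopa} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343.
\bibitem{RWY} Raskutti, G., Wainwright, M. J. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.}, 11:2241--2259.
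\bibitem{Sampford} Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.}, 24:130--132.
\bibitem{SST} Sankar, A., Spielman, D. A. and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. \emph{SIAM J. Matrix Anal. Appl.}, 28:446--476.
\bibitem{TD} Thompson, P. and Dalalyan, A. S. (2018). Restricted eigenvalue property for corrupted Gaussian designs. arXiv:1805.08020.
\bibitem{TOH} Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). The Gaussian min-max theorem in the presence of convexity. arXiv:1408.4837.
\bibitem{Vaaler} Vaaler, J. D. (1979). A geometric inequality with applications to linear forms. \emph{Pacific J. Math.}, 83:543--553.
\bibitem{Woj} Wojtaszczyk, P. (2010). Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.}, 10:1--13.
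\bibitem{Zw} Zwierzy\'nski, M. (2026). A sharp surface-area extension of Vaaler's theorem. arXiv:2609.27798.
\end{thebibliography}

\section{Proofs of Theorems \ref{t:1}--\ref{t:3}}

Throughout, $A=E^{(n)}$ and $\mathbf 1$ is the all-ones vector. Lemmas~\ref{l:orthant}, \ref{l:gordon} and~\ref{l:quot} are proved in the Appendix.

\subsection{Bound in expectation}

Let $M(a)$ be the mean of a $\mathcal N(a,1)$ variable conditioned to be nonnegative.

\begin{lemma}[Gaussian measures on an orthant]\label{l:orthant}
Let $0\prec\Gamma\preceq I_k$ and $\lambda\ge0$. If $x$ has density proportional to $\exp(-\frac12x^\top\Gamma x-\lambda\mathbf 1^\top x)$ on $\re_+^k$, then $\esp\|x\|_1\ge kM(-\lambda)$.
\end{lemma}

For such an $x$, integration by parts gives $\esp[x_i\{(\Gamma x)_i+\lambda\}]=1$ for each $i$. Summing over $i$ and using the lemma, we get
\begin{equation}\label{e:face}
\esp[x^\top\Gamma x]=k-\lambda\esp\|x\|_1\le\Big(\frac1{M(-\lambda)}-\lambda\Big)\esp\|x\|_1=\frac{D(\lambda)}{T(\lambda)}\,\esp\|x\|_1 .
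\end{equation}
To check the last identity, take $k=1$ and $\Gamma=1$. The inequality is then an equality, and $\esp x^2/\esp x=D(\lambda)/T(\lambda)$.

\begin{proof}[Proof of Proposition~\ref{p:cube}]
The case $W=I_N$ is a direct computation. We always have $\Delta_W\le N$, so we may assume $\lambda>0$.

\emph{Reduction to general position.} If $u\in\calP(W',\lambda)$, then $u/(1+\|W-W'\|\|u\|_2/\lambda)$ belongs to $\calP(W,\lambda)$. The projection of $g$ on $\calP(W',\lambda)$ has norm at most $\|g\|_2$. Therefore
\[
\dist(g,\calP(W,\lambda))\le\dist(g,\calP(W',\lambda))+\|W-W'\|\,\|g\|_2^2/\lambda,
\]
and it suffices to treat a dense set of contractions. For almost every $W$, any $N$ or fewer columns $W_j$ are linearly independent, and no $u$ satisfies $|W_j^\top u|=1$ for $N+1$ indices $j$. We assume this. The constraints active at any point of $\calP(W,\lambda)$ are then linearly independent.

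\emph{Conditioning on a face.} Let $\Pi g$ be the projection of $g$ on $\calP(W,\lambda)$. Consider a face $F$ with $k\ge1$ active constraints. Let $V\in\re^{N\times k}$ consist of the corresponding columns of $W$, signed so that $V^\top u=\lambda\mathbf 1$ on $F$. Then $\Gamma=V^\top V$ satisfies $0\prec\Gamma\preceq I_k$.

The point $\Pi g$ lies in the relative interior of $F$ exactly when $g=u+Vx$, with $u$ in that relative interior and $x\in\re^k_+$. This representation is unique and has constant Jacobian. Moreover,
\[
\|g\|_2^2=\|u\|_2^2+2\lambda\mathbf 1^\top x+x^\top\Gamma x,\qquad\|g-\Pi g\|_2^2=x^\top\Gamma x.
\]
Conditionally on the face, $x$ thus has the density of Lemma~\ref{l:orthant}. Set $x=0$ when $g$ is interior to the polyhedron, and let $L(\lambda)=\esp\|x\|_1$ be the unconditional mean. Averaging \eqref{e:face} over the finitely many faces gives
\begin{equation}\label{e:ode}
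T(\lambda)\Delta_W(\lambda)\le D(\lambda)L(\lambda).
\end{equation}

\emph{The differential inequality.} For $\lambda'>0$ and $u'\in\calP(W,\lambda')$,
\[
\|g-u'\|_2^2\ge\|Vx\|_2^2+2\langle Vx,\Pi g-u'\rangle\ge\|Vx\|_2^2-2(\lambda'-\lambda)\|x\|_1 .
\]
Hence $\Delta_W(\lambda')\ge\Delta_W(\lambda)-2(\lambda'-\lambda)L(\lambda)$. So $\Delta_W$ is convex on $(0,\infty)$, and $\Delta_W'=-2L$ almost everywhere. Since $D'=-2T$, inequality \eqref{e:ode} says that the locally Lipschitz function $\Delta_W/D$ has a nonpositive derivative almost everywhere. It is therefore nonincreasing. Its limit at $0$ is at most $N$, because $\Delta_W\le N$ and $D(0)=1$.
\end{proof}

For $S\subset[p]$ and $O\subset[n]$, define
\[
\calP_{S,O}=\big\{u\in\re^n:\ (A^\top u)_S=0,\ u_O=0,\ \|A^\top u\|_\infty\le\lambda K,\ \|u\|_\infty\le\beta\big\}.
\]

\begin{lemma}\label{l:dist}
If $|S|\le s$, $|O|=o$ and $g\sim\mathcal N(0,I_n)$, then
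\[
\esp\dist^2(g,\calP_{S,O})\le mD(\lambda)+2n/\beta^2+s+o .
\]
\end{lemma}

\begin{proof}
Put $f(v)=D(v^{-1/2})$ and $f(0)=0$. Since $a^3(|Z|-a)_+\le27Z^4/256$ for all $a\ge0$,
\[
0\le f'(v)=v^{-3/2}T(v^{-1/2})\le81/256<1/2 .
\]
After rescaling, Proposition~\ref{p:cube} reads $\Delta_W(1)\le Nf(\|W\|^2)$ for every $W$ with $N$ rows.

Let $V_0$ be the span of the vectors $Ae_j$, $j\in S$, and $e_i$, $i\in O$. Let $V_2=(V_0+\operatorname{range}A)^\perp$ and $V_1=(V_0+V_2)^\perp$. These spaces form an orthogonal decomposition of $\re^n$, with $\dim V_0\le s+o$ and $\dim V_1\le m$. The set $\calP_{S,O}$ contains $\calP_1+\calP_2$, where
\[
\calP_1=\{u\in V_1:\|A^\top u\|_\infty\le\lambda K,\ \|u\|_\infty\le\beta/2\},\qquad
\calP_2=\{u\in V_2:\|u\|_\infty\le\beta/2\}.
\]
The squared distance to $\calP_1+\calP_2$ splits along the three spaces.

The space $V_0$ contributes at most $s+o$ in expectation. In $V_2$, apply the proposition to the projections of the columns of $2I_n/\beta$. The contribution is at most $f(4/\beta^2)\le2/\beta^2$ per dimension. In $V_1$ and for $\lambda>0$, apply it to the projections of the columns of $[A/(\lambda K),\,2I_n/\beta]$. The contribution per dimension is at most
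\[
f(\lambda^{-2}+4\beta^{-2})\le D(\lambda)+2/\beta^2 .
\]
For $\lambda=0$ it is at most $1=D(0)$, since $0\in\calP_1$.
\end{proof}

\subsection{Gaussian comparison and concentration: proof of Theorem~\ref{t:3}}

We use the following standard consequence of Gordon's inequality.

\begin{lemma}\label{l:gordon}
Let $G\in\re^{n\times p}$, $g\in\re^n$ and $h\in\re^p$ be independent standard Gaussian arrays. Let $\mathcal T$ be a deterministic set of triples $(w,z,a)\in\mathbb S^{p-1}\times\re^n\times\re$. Suppose that, with probability at least $1-\delta$, we have $\|g+z\|_2+h^\top w>a$ on all of $\mathcal T$. Then, with probability at least $1-2\delta$, we have $\|Gw+z\|_2\ge a$ on all of $\mathcal T$.
\end{lemma}

Write $Y=G\Sigma^{1/2}$, and let $g,h$ be as in the lemma. Each of the following three events has probability at least $1-e^{-\alpha}$:
\begin{equation}\label{e:events}
\|g\|_2^2\ge(1-\varepsilon)n,\qquad
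\dist\big(h,\calP(\Sigma^{1/2},\nu)\big)<\varepsilon\sqrt n,\qquad
\max_{|S|\le s,\,|O|=o}\dist(g,\calP_{S,O})\le d\sqrt n.
\end{equation}
The first claim follows from the bound $\prob(\|g\|_2^2\le n-2\sqrt{n\alpha})\le e^{-\alpha}$ of \cite[Lemma 1]{LM}. For the other two, a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\sqrt{2\alpha}$ with probability at most $e^{-\alpha}$ \cite[Theorem 5.6]{BLM}. For the third we apply this with $H+\alpha$ in place of $\alpha$, together with Lemma~\ref{l:dist} and a union bound over at most $e^H$ pairs $(S,O)$.

\emph{The vector case.} Let $q=1$, and write $(b,\theta,S)$ for $(B,\Theta,\calJ)$. If $t=0$, then $Yb=0$ and $R=\zeta$, so \eqref{e:gen} holds. By homogeneity we may assume $t=1$. Let $Q$ be the right side of \eqref{e:gen}, and put
\[
w=\Sigma^{1/2}b,\qquad z=\sqrt n(Ab-\theta),\qquad a=\sqrt{nQ_+}-\nu\|b\|_1-\varepsilon\sqrt n .
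\]
Suppose that the events \eqref{e:events} hold, and let $u$ be the projection of $g$ on $\calP_{S,O}$. Splitting $g=(g-u)+u$ gives
\[
|g^\top(Ab-\theta)|\le d\sqrt n\,\zeta+\lambda K\|b_{S^c}\|_1+\beta\|\theta_{O^c}\|_1 .
\]
Expanding the square, we get $\|g+z\|_2^2\ge nQ$. Splitting $h$ in the same way gives $h^\top w>-\nu\|b\|_1-\varepsilon\sqrt n$. Thus $\|g+z\|_2+h^\top w>a$ for all the triples obtained in this way.

These triples form a deterministic set because $E$ is deterministic. By Lemma~\ref{l:gordon}, with probability at least $1-6e^{-\alpha}$ they all satisfy $\sqrt nR=\|Gw+z\|_2\ge a$. This implies \eqref{e:gen}.

\emph{The matrix case.} On the same event, apply the vector case to the $j$th column with $S=J_j$, and sum over $j$. By Minkowski's inequality, the sum of the left sides is at most the left side of \eqref{e:gen}. Let $t_j,\zeta_j$ be the values of $t,\zeta$ for the $j$th column. For the right sides, use $\sum_jt_j\zeta_j\le t\zeta$, $t_j\le t$ and
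\[
\sum_jt_j\sum_{i\notin O}|\Theta_{ij}|\le t\,\|\Theta_{O^c}\|_{2,1}.
\]
This completes the proof. \qed

\subsection{Restriction to the cone: proof of Theorem~\ref{t:1}(a)}\label{ss:low}

It suffices to prove the claims of Theorems~\ref{t:1} and~\ref{t:2} along subsequences on which
\[
m/n\to\rho,\qquad K\to K_\infty,\qquad K\ell\to\tau,\qquad\mu\ell\to\chi,
\]
with limits in $[0,\infty]$. Then $\Lambda\to\psi-\chi$, where $\psi=\Psi(\rho,\tau)$. Assumption~\ref{a:2} gives $\mu\sqrt{s/n}\to0$ and $\mu^2\omega\to0$. Also $(\mu K\omega)^2\le K\ell\cdot\mu^2\omega$, because $K\omega\le\ell$. Consequently,
\begin{equation}\label{e:scales}
K_\infty<\infty\ \Longrightarrow\ \tau=0,\qquad\qquad
\tau<\infty\ \Longrightarrow\ \mu K\omega\to0\ \text{ and }\ \chi=0 .
\end{equation}

There is nothing to prove unless $\psi>\chi$. Put
\[
d_\lambda=\sqrt{\rho D(\lambda)},\qquad\psi_\lambda=(1-d_\lambda^2-2\lambda\tau)_+^{1/2}.
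\]
Since $\sup_\lambda\psi_\lambda=\psi$, we may fix $\lambda\ge0$ with $\psi_\lambda>\chi$. If $\tau=\infty$, this forces $\lambda=0$. In all cases, $\lambda K\ell\to\lambda\tau$ and $\lambda K\omega\to0$.

Apply Theorem~\ref{t:3} with $\alpha=\sqrt n$, $\beta=\sqrt{\mu/\gamma}$ and $\nu=\mu$. We have
\[
\Delta_{I_p}(\mu)=pD(\mu)\le\frac{2p\,e^{-\mu^2/2}}{\sqrt{2\pi}}\int_0^\infty y^2e^{-\mu y}\,dy\le\frac{2n}{\mu^3}.
\]
Thus $\varepsilon\to0$ and $d\to d_\lambda$. Since $\beta\gamma/\mu\to0$ and $\chi<\infty$, we also have $\beta\gamma\ell\to0$ and $\beta\gamma\omega\to0$.

Put $r=(t^2+\zeta^2)^{1/2}$ and $y=|\zeta-d_\lambda t|$, and recall that now $t=\|B\|_{2,2}$. Insert \eqref{e:budget} into \eqref{e:gen}. There is a sequence $\delta_n\to0$, not depending on $E$, such that with probability at least $1-6e^{-\sqrt n}$ every element of the cone satisfies
\[
(R+\chi t+\delta_nr)^2\ge t^2+\zeta^2-2d_\lambda t\zeta-2\lambda\tau t^2-\delta_n^2r^2=\psi_\lambda^2t^2+y^2-\delta_n^2r^2 .
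\]
As $\psi_\lambda\le1$ and $r\le2(t^2+y^2)^{1/2}$, it follows that
\begin{equation}\label{e:R}
R\ge(\psi_\lambda-\chi-4\delta_n)(t^2+y^2)^{1/2}.
\end{equation}

Next, for all $K',t,y\ge0$,
\begin{equation}\label{e:phi}
\{t^2+(K't+y)^2\}^{1/2}\le\frac{(t^2+y^2)^{1/2}}{\phi_{\rm vec}(K')},\qquad
t\vee(K't+y)\le\frac{(t^2+y^2)^{1/2}}{\phi_{\rm mat}(K')}.
\end{equation}
Indeed, $1/\phi_{\rm vec}(K')$ is the spectral norm of $\left(\begin{smallmatrix}1&0\\K'&1\end{smallmatrix}\right)$, and the second bound is Cauchy--Schwarz. Each bound is attained at a unit vector $(t,y)$ with nonnegative entries.

We have $\|\Theta\|_{2,2}\le Kt+\zeta\le(K+d_\lambda)t+y$. The function $1/\phi$ is $1$-Lipschitz and $1/\phi(K)\ge1\vee K$. So \eqref{e:R} and \eqref{e:phi} give, for large $n$,
\[
\kappa(X)\ge(\psi_\lambda-\chi-4\delta_n)\,\phi(K+d_\lambda)\ge\frac{\psi_\lambda-\chi-4\delta_n}{1+d_\lambda/(1\vee K)}\,\phi(K).
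\]
If $K_\infty=\infty$, choose $\lambda$ with $\psi_\lambda$ close to $\psi$. Otherwise $\tau=\chi=0$ by \eqref{e:scales}, and a large $\lambda$ makes $d_\lambda$ close to $0$ and $\psi_\lambda$ close to $\psi=1$. \qed

\subsection{The extremal corruption: proof of Theorem~\ref{t:1}(b)}\label{ss:up}

\begin{lemma}\label{l:quot}
Let $G$ be an $n\times p'$ standard Gaussian matrix with $p/2\le p'\le p$, where $n\to\infty$ and $p/n\to\infty$. Fix $\eta'\in(0,1)$. With probability tending to one, $\{Gb:\|b\|_1\le1\}$ contains the centered Euclidean ball of radius $(1-\eta')\mu$.
\end{lemma}

In view of part (a), only an upper bound on $\kappa$ is needed. We construct test vectors with $S=[s]$ and $O=[o]$. In the matrix case they are placed in the first column, and the other columns are zero. Let $E=E^\star$ and $\xi=Y^{(n)}\bar b\sim\mathcal N(0,I_n/n)$. All limits of random quantities below are in probability.

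\emph{Bounded $K$.} Suppose $K_\infty<\infty$, so that $\Lambda\to1$. Take a unit vector $(t,y)$ attaining the relevant bound in \eqref{e:phi} with $K'=K$. The pair $b=t\bar b$, $\theta=(Kt+y)\bar\theta$ lies in the cone. It gives $\kappa(X)/\phi(K)\le\|t\xi-y\bar\theta\|_2\to1$.

\emph{Unbounded $K$.} Suppose $K_\infty=\infty$, so that $K\phi(K)\to1$. Fix $\lambda\in[0,\infty]$. Define $b'\in\re^p$ by
\[
b'_{s+i}=-K^{-1}\operatorname{sign}(\xi_i)\big(|\xi_i|-\lambda/\sqrt n\big)_+,\qquad o<i\le m,
\]
with all other coordinates zero. Set
\[
v=\xi+Ab'+Y^{(n)}b',\qquad\ell'=\ell-\|b'\|_1/\sqrt n .
\]
The vector $b'$ depends only on the first $s$ columns of $Y$ and is supported outside $[s]$. Hence $\esp\|Y^{(n)}b'\|_2^2=\esp\|b'\|_2^2\le K^{-2}$. The vector $\xi+Ab'$ is obtained from $\xi$ by clipping the coordinates $o<i\le m$ at $\pm\lambda/\sqrt n$. The law of large numbers and \eqref{e:Psi} therefore give
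\begin{equation}\label{e:lln}
K(\ell-\ell')\to\rho T(\lambda),\qquad\|v\|_2\to\Psi\big(\rho,\rho T(\lambda)\big).
\end{equation}

The last $p-s-n$ columns of $X$ are uncorrupted. Suppose that they satisfy the conclusion of Lemma~\ref{l:quot} and that $\ell'\ge0$. Then there is a vector $b''$ supported on these columns such that
\[
\|b''\|_1\le\sqrt n\,\ell',\qquad\|v+Y^{(n)}b''\|_2=\big(\|v\|_2-(1-\eta')\mu\ell'\big)_+ .
\]
Take $b=\bar b+b'+b''$ and $\theta=K\bar\theta$. This pair lies in the cone, since
\[
\gamma\|b_{S^c}\|_1\le\gamma\sqrt n\,\ell=c(\gamma\|b_S\|_1+\|\theta_O\|_1).
\]
Moreover, $X^{(n)}b-\theta=v+Y^{(n)}b''$ and $\|\theta\|_2=K$. Thus
\begin{equation}\label{e:up}
K\kappa(X)\le\big(\|v\|_2-(1-\eta')\mu\ell'\big)_+ .
\end{equation}
It remains to choose $\lambda$.
\begin{itemize}
\item If $\tau=0$, take $\lambda=\infty$. Then $\ell'=\ell$ and $\|v\|_2\to1=\psi-\chi$.
\item If $0<\tau<\infty$, then $\chi=0$. For any $\lambda$ with $\rho T(\lambda)<\tau$, we have $\ell'\ge0$ with probability tending to one. The infimum of $\Psi(\rho,\rho T(\lambda))$ over these $\lambda$ is $\psi$.
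\item If $\tau=\infty$, take $\lambda=0$. Then $\ell'/\ell\to1$ and $\|v\|_2\to\sqrt{1-\rho}=\psi$. The right side of \eqref{e:up} tends to $(\psi-(1-\eta')\chi)_+$, and $\eta'$ is arbitrary.
\end{itemize}
In each case we obtain the upper bound $(\psi-\chi)_+$. \qed

\subsection{Final details: proofs of Theorem~\ref{t:2} and Proposition~\ref{p:std}}

\begin{proof}[Proof of Theorem~\ref{t:2}]
(i) The quantity $\ell$ increases with $K$, and $K\ell=\sqrt{2/\pi}$ at $K=K_*$. If $K\le(1-\eta)K_*$, then $\tau\le(1-\eta)\sqrt{2/\pi}$, and $\chi=0$ by \eqref{e:scales}. Hence $\liminf\Lambda\ge\Psi(1,(1-\eta)\sqrt{2/\pi})>0$, and Theorem~\ref{t:1}(a) applies.

If $K\ge(1+\eta)K_*$, then $K\ell\ge(1+\eta)\sqrt{2/\pi}$, so $K\to\infty$. Use \eqref{e:up} with $\lambda=0$ and $\eta'=1/2$. By \eqref{e:lln}, we have $\ell'\ge\eta\ell/(2+2\eta)$ with probability tending to one. Since $m=n$, we have $v=\xi_O+Y^{(n)}b'$, and therefore
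\[
\frac{\esp\|v\|_2}{\mu\ell}\le\frac{\sqrt{o/n}+1/K}{\mu\ell}\le\frac{\gamma}{cK\mu}+\frac1{\mu K\ell}\to0 .
\]
So the right side of \eqref{e:up} is zero with probability tending to one.

(ii) Here $\mu\ell=\sqrt{1-m/n}\,K/K_*+c\mu\sqrt{s/n}$, and the last term tends to zero. If $K\le(1-\eta)K_*$, the bound $\Psi(m/n,\cdot)\ge\sqrt{1-m/n}$ gives $\liminf\Lambda>0$. If $K\ge(1+\eta)K_*$, then $\chi\ge(1+\eta)\sqrt{1-\rho}>0$. By \eqref{e:scales}, $\tau=K_\infty=\infty$. Take $\lambda=0$, and $\eta'$ such that $(1-\eta')(1+\eta)>1$. The right side of \eqref{e:up} is again zero with probability tending to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:std}]
When $\theta=0$, the bound \eqref{e:budget} holds with $\ell=c\sqrt{s/n}$ and $\omega=0$. With these values $\chi=0$, and Section~\ref{ss:low} applies unchanged up to \eqref{e:R}. This gives $\kappa_{\rm std}\ge\psi_\lambda-4\delta_n$, which proves the lower bounds.

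For the upper bounds, take $b=\bar b$ if $K$ is bounded. Otherwise, repeat the construction of Section~\ref{ss:up} with $\theta=0$ and with $b'$ defined for $1\le i\le m$. Now $A\bar b=0$ and $\|b\|_2\ge1$, so \eqref{e:up} holds with $\kappa_{\rm std}(X)$ on the left. If $m=n$ and $\lambda=0$, then $v=Y^{(n)}b'$ and $\esp\|v\|_2\le1/K$. The proof of Theorem~\ref{t:2}(i) then applies.
\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{l:orthant}]
We have $M(a)=a+\varphi(a)/\Phi(a)$, where $\varphi$ and $\Phi$ are the standard normal density and distribution function. The inverse Mills ratio is convex on $\re$ \cite{Sampford}, so $M$ is convex. Also $M'(a)=1-M(a)\{M(a)-a\}$, which is the variance of the conditioned variable. Put $M_0=M(-\lambda)$ and $v=M'(-\lambda)$. Then
\begin{equation}\label{e:v}
M_0(M_0+\lambda)=1-v,\qquad0<v\le M'(0)=1-2/\pi<1/2 .
\end{equation}
Let $y=\esp x$, $w=\Gamma y$ and $z=(I_k-\Gamma)y$, so that $y=z+w$. We first prove a lower and an upper bound on each $y_i$.

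\emph{Lower bound.} We decouple the coordinates by the Hubbard--Stratonovich device. Let $C=(I_k-\Gamma)^{1/2}$ and $U=Cx+g$, where $g$ is standard Gaussian and independent of $x$. The density of $(x,U)$ is proportional to
\[
\exp\big\{-\tfrac12\|x\|_2^2+(CU-\lambda\mathbf 1)^\top x-\tfrac12\|U\|_2^2\big\},\qquad x\in\re_+^k.
\]
Hence $\esp[x_i\mid U]=M((CU)_i-\lambda)$. Since $\esp[CU]=z$ and $M$ lies above its tangent at $-\lambda$,
\begin{equation}\label{e:ylow}
y_i\ge M_0+vz_i .
\end{equation}

\emph{Upper bound.} Let $f_i$ be the density of $x_i$. Integrating the $i$th partial derivative of the joint density over $\re^k_+$ gives $f_i(0)=\esp[(\Gamma x)_i+\lambda]=w_i+\lambda$. By Pr\'ekopa's theorem on marginals of log-concave functions \cite{Prekopa}, the function $r\mapsto\log\prob(x_i>r)$ is concave on $[0,\infty)$. It vanishes at $0$ and has slope $-f_i(0)$ there. So $\prob(x_i>r)\le e^{-f_i(0)r}$, and integration gives
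\begin{equation}\label{e:yup}
y_i(w_i+\lambda)\le1 .
\end{equation}

\emph{Combining the bounds.} We claim that
\begin{equation}\label{e:claim}
y_i-M_0\ge\frac v{M_0}\,z_iw_i .
\end{equation}
This follows from \eqref{e:ylow} whenever $z_i(w_i-M_0)\le0$. That covers the case $z_i\le0$, because \eqref{e:ylow} then gives $w_i\ge M_0-(1-v)z_i\ge M_0$. The only remaining case is $z_i>0$ and $w_i>M_0$. By \eqref{e:yup} and \eqref{e:v}, we then have
\[
z_i<y_i\le\frac1{M_0+\lambda}=\frac{M_0}{1-v}\le\frac{M_0}{v}.
\]
Consequently,
\[
y_i-M_0-\frac v{M_0}z_iw_i=(1-v)z_i+(w_i-M_0)\Big(1-\frac{vz_i}{M_0}\Big)\ge0,
\]
which proves \eqref{e:claim}. Summing over $i$ yields
\[
\esp\|x\|_1-kM_0\ge\frac v{M_0}\,y^\top(I_k-\Gamma)\Gamma y\ge0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gordon}]
We use Gordon's inequality \cite{Gordon} in the following form. Let $(U_{ij})$ and $(U'_{ij})$ be finite centered Gaussian arrays with $\esp U_{ij}U_{kl}\ge\esp U'_{ij}U'_{kl}$ for all indices, with equality when $i=k$. Then, for all real $a_{ij}$,
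\[
\prob\Big(\bigcap_i\bigcup_j\{U_{ij}\ge a_{ij}\}\Big)\ge\prob\Big(\bigcap_i\bigcup_j\{U'_{ij}\ge a_{ij}\}\Big).
\]
Take finitely many triples $(w_i,z_i,a_i)\in\mathcal T$ and finitely many unit vectors $u_j\in\re^n$. With $Z$ independent of $G$, set
\[
U_{ij}=u_j^\top Gw_i+Z,\qquad U'_{ij}=g^\top u_j+h^\top w_i,\qquad a_{ij}=a_i-u_j^\top z_i .
\]
The covariances differ by $(1-w_i^\top w_k)(1-u_j^\top u_l)$, so the inequality applies. As the $u_j$ exhaust a dense subset of the sphere, the right side increases to at least $1-\delta$. The left side is at most
\[
\prob(\forall i:\ \|Gw_i+z_i\|_2+Z\ge a_i)\le1-\tfrac12\prob(\exists i:\ \|Gw_i+z_i\|_2<a_i).
\]
This proves the claim for finite subsets of $\mathcal T$. Exhausting a countable dense subset of $\mathcal T$ gives the general case.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:quot}]
Comparing support functions, we must show that $\|G^\top u\|_\infty\ge(1-\eta')\mu$ for all unit vectors $u$. Let $a=(1-\eta')\mu+1$. For large $n$,
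\[
\prob(|Z|>a)\ge e^{-(1-\eta')\mu^2/2}=(n/p)^{1-\eta'}.
\]
For a fixed unit vector $u$, the number of coordinates of $G^\top u$ exceeding $a$ in absolute value is therefore binomial with mean $k\ge\frac n2(p/n)^{\eta'}$. By Chernoff's bound it is at least $k/2$, except with probability at most $e^{-k/8}$.

The sphere has a $\sqrt{n/p}$-net of cardinality at most $(3\sqrt{p/n})^n$. With probability tending to one, the count is thus at least $k/2$ at every point of the net, and also $\|G\|\le2\sqrt p$. On this event, let $u$ be any unit vector and $u'$ its nearest point in the net. Then $\|G^\top(u-u')\|_2^2\le4n$, so $G^\top u$ and $G^\top u'$ differ by more than $1$ in at most $4n$ coordinates. Since $4n<k/2$ for large $n$, we conclude that $\|G^\top u\|_\infty\ge a-1$.
\end{proof}

\end{document}
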